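# Sequential Selection of Forecast Methods for Future Performance: The Minimax Sample Size under a Second Moment Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster watches the scores of two methods, stops, selects one, and announces for how long it will be used. The selection is wrong if, over that future period, the method is beaten by more than $\epsilon$ per observation. This paper asks how many observations, counting both evaluation and use, are needed to keep the probability of a wrong selection at most $\beta$. We assume only that the score differences have second moment at most one and are independent of a random number drawn by the forecaster. An explicit boundary crossing scheme needs at most $2(6/\epsilon^2)^{15/\beta}$ observations. Our main result is that the smallest possible number is $\epsilon^{-(2/\pi+o(1))/\beta}$, as $\epsilon\to0$ and then $\beta\to0$. The lower bound holds even for a stationary, geometrically mixing process whose law is known. For small $\epsilon$ and $\beta$, the number becomes exponential in $1/(\epsilon\beta)$ if the sample split is chosen without looking at the data, if one of three methods must be selected, or if only first moments are bounded.

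## 1. Introduction

### 1.1 Motivation

A forecasting method is chosen on past scores in order to be used on future data. The usual tests of predictive ability (Diebold and Mariano, 1995; West, 1996; Giacomini and White, 2006) connect past and future through stationarity or mixing conditions. These are hard to check, especially when the methods are re-estimated as data arrive.

Frazier and Poskitt (2025) recast the comparison as a sequential selection problem in the tradition of Wald (1947). Their sequential scoring rule evaluation (SSRE) stops when the cumulative score difference leaves an interval. They seek certain termination and a preassigned error probability with almost no conditions on the data generating process (DGP), and they argue that sequential evaluation avoids the difficulties of a fixed sample split. Their boundaries, however, depend on an unknown root $h_{\mathsf P}$ of a moment generating function. Their error probabilities also refer to hypotheses under which one method dominates at every date.

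We pursue the same aims with an error defined directly on the unseen data. A scheme stops at time $N$, selects a method, and announces a period of use of length $M$, subject to a deadline $N+M\le T$. It errs if the other method has an average score lower by more than $\epsilon$ over that period. The scheme may randomise, and the data must not depend on its random number.

Let $T^*(\epsilon,\beta)$ be the shortest deadline for which some scheme errs with probability at most $\beta$ under every DGP whose score differences have second moment at most one. We prove that

$$T^*(\epsilon,\beta)=\epsilon^{-(2/\pi+o(1))/\beta}\qquad(\epsilon\to0,\ \text{then }\beta\to0).$$

No stationarity, mixing, boundedness or dominance is assumed. By contrast, for small $\epsilon$ and $\beta$ a scheme that chooses $N$ and $M$ independently of the data needs a deadline $\exp\{c/(\epsilon\beta)\}$. Sequential evaluation therefore reduces the dependence on $1/\epsilon$ from exponential to polynomial.

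### 1.2 Background

Finite-sample sequential comparisons of forecasts are given by Henzi and Ziegel (2022) and Choe and Ramdas (2024). Arnold et al. (2024) extend them to the model confidence sets of Hansen, Lunde and Nason (2011). These methods need bounded or suitably light-tailed score differences. Their conclusions concern conditional expected scores up to the present, or hypotheses of permanent dominance.

Guarantees about a future window of an arbitrary sequence have been studied in learning theory. Drucker (2013) showed that the mean of a bounded sequence over a randomly chosen window can be predicted with squared error $O(1/\log T)$, and Qiao and Valiant (2019) proved this rate optimal. Liu and Qiao (2025) treat restricted stopping times.

The closest work is Qiao and Valiant (2021), whose *selective learning* protocol is the one used here. For a fixed number of methods with bounded scores they obtain expected excess loss $O(\log\log T/\log T)$. Through Markov's inequality this gives a deadline exponential in $1/(\epsilon\beta)$, up to a logarithmic factor in the exponent. The algorithms of Drucker and of Qiao and Valiant choose the window before seeing the data. Theorem 3 shows that no algorithm of that kind has a polynomial deadline.

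Several of our tools have precedents. The dyadic identity behind Theorem 1 is a weighted form of the one used by Drucker and by Qiao and Valiant. Committing with a probability that grows with past success goes back to Awerbuch et al. (1996) and Drucker (2013). Lyu and Xu (2026) use a privately randomised stopping rule, driven by an accumulated statistic, to select against an adaptive opponent with a sample size depending on a performance gap. Lemma 2 and Proposition 1 are in the same spirit, expressed in the betting language of Shafer (2021). Our least favourable process is a matrix version of the multifractal products of Mannersalo, Norros and Riedi (2002). To our knowledge, the polynomial deadline and its sharp exponent are new.

### 1.3 Organization of the Paper

Section 2 defines the problem. Section 3 gives an explicit scheme and states the main theorem and its limits. Section 4 relates selection schemes to e-variables and uses that relationship to attain the optimal exponent. Section 5 concludes, and the longer proofs are in the Appendix.

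## 2. Preliminaries

### 2.1 Scores

Let $S_{Q,t}$ and $S_{P,t}$ be the scores of methods Q and P that become known at date $t$, lower being better. The scoring rule and the way the methods are estimated play no role. Put

$$D_t=S_{Q,t}-S_{P,t},\qquad \bar D_{t,M}=\frac1M\sum_{u=t+1}^{t+M}D_u .$$

Our condition on the DGP is

$$\mathbb E D_t^2\le1\quad\text{for all }t.\tag{1}$$

A known bound $\sigma^2$ is handled by replacing $\epsilon$ with $\epsilon/\sigma$. Every real sequence occurs as a sequence of score differences: take squared error and the constant forecasts $\mp1/4$ of an outcome equal to $D_t$.

### 2.2 Selection Schemes

Let $U$ be uniform on $(0,1)$ and independent of the whole sequence of scores. A *scheme with deadline $T$* consists of a stopping time $N\ge0$ for the filtration $\sigma(U,D_1,\dots,D_t)$, an integer $1\le M\le T-N$ and a sign $s$. Both $M$ and $s$ are determined at time $N$. The sign $s=+1$ selects P and $s=-1$ selects Q. The scheme *errs* if

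$$s\,\bar D_{N,M}<-\epsilon .$$

For $\epsilon,\beta\in(0,1)$, let $T^*(\epsilon,\beta)$ be the least $T$ for which some scheme errs with probability at most $\beta$ under every law satisfying (1). The probability is over both $U$ and the data.

A scheme is a *fixed split* if $(N,M)$ is a function of $U$ alone. With $K>2$ methods, a scheme observes all the scores and errs if some method beats the selected one by more than $\epsilon$ per observation.

The period of use is chosen by the scheme. A minimum length $m_0$ can be imposed by working with means of blocks of $m_0$ observations. These again satisfy (1), and the deadline is multiplied by $m_0$.

## 3. Sequential Evaluation and Termination

### 3.1 A Boundary Crossing Scheme

We describe the scheme for vectors $D_t$ in Euclidean space, so that it also covers several methods. Fix $\rho\in(0,1]$, put $q=\beta\rho^2/20$, and define $\lambda$ by $2^\lambda=1+q$. Let $T$ be the least power of two with $T^\lambda\ge6/\epsilon^2$.

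For $1\le t<T$ let $m_t$ be the largest power of two dividing $t$. Let $X_t$ and $X_t'$ be the means of the data over $(t-m_t,t]$ and $(t,t+m_t]$. Define

$$w_t=m_t^{1+\lambda}(\|X_t\|^2+\epsilon^2),\qquad B=\epsilon^2\sum_{t<T}m_t^{1+\lambda}=\frac{\epsilon^2T(T^\lambda-1)}{2q}.$$

The scheme stops when the accumulated weight crosses a random boundary:

$$N=\min\Big\{n:\sum_{t\le n}w_t\ge UB\Big\},\qquad M=m_N .$$

**Theorem 1.** *On every data sequence, $N+M\le T\le2(6/\epsilon^2)^{15/(\beta\rho^2)}$. If $\mathbb E\|D_t\|^2\le1$ for all $t$, then*

$$\Pr\{\|X_N'-X_N\|^2>\rho^2(\|X_N\|^2+\epsilon^2)\}\le\beta .$$

*Proof.* The weights sum to at least $B$, so $N<T$ and $N+m_N\le T$. The bound on $T$ follows from $1/\lambda\le15/(\beta\rho^2)$.

Call $t$ *bad* if $d_t=X_t'-X_t$ satisfies $\|d_t\|^2>\rho^2(\|X_t\|^2+\epsilon^2)$. For a dyadic interval $I$, let $E_I$ be $|I|^{1+\lambda}$ times the squared norm of the mean over $I$. With $m=m_t$, the parallelogram law gives

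$$\Gamma_t:=E_{(t-m,t+m]}-E_{(t-m,t]}-E_{(t,t+m]}=m^{1+\lambda}\{2q\|X_t+d_t/2\|^2-\|d_t\|^2/2\}.$$

Since $q\le1/4$, this is at most $m^{1+\lambda}\{4q\|X_t\|^2-\|d_t\|^2/4\}$. Hence

$$\rho^2w_t\mathbf 1\{t\text{ bad}\}\le16q\,w_t-4\Gamma_t.\tag{2}$$

Fix the data, and let $n$ be the first time the accumulated weight reaches $B$. Call $t\le n$ *settled* if $t+m_t\le n$, and *pending* otherwise. The settled weights sum to less than $B$. The intervals $(t-m_t,t]$ with $t$ pending are exactly the maximal dyadic intervals in $(0,n]$. Telescoping therefore gives

$$\sum_{\rm settled}\Gamma_t=\sum_{\rm pending}E_{(t-m_t,t]}-\sum_{t\le n}\|D_t\|^2 .$$

Apply (2) to the settled times. Count every pending time as bad, with its weight $E_{(t-m_t,t]}+\epsilon^2m_t^{1+\lambda}$. This yields

$$\rho^2B\,\Pr(N\text{ bad}\mid\text{data})\le16qB+4\sum_{t\le T}\|D_t\|^2+\epsilon^2T^{1+\lambda}.$$

Taking expectations,

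$$\rho^2\Pr(N\text{ bad})\le16q+2q\,\frac{4/\epsilon^2+T^\lambda}{T^\lambda-1}\le20q=\rho^2\beta.\qquad\square$$

For two methods, take $\rho=1$ and let $s$ be the sign of $X_N$, with either choice at zero. An error forces $|X_N'-X_N|>|X_N|+\epsilon$, so that $N$ is bad. This proves the following.

**Corollary 1.** *For all $\epsilon,\beta\in(0,1)$, $\;T^*(\epsilon,\beta)\le2(6/\epsilon^2)^{15/\beta}$.*

Frazier and Poskitt (2025) propose model confidence sets as the next step for SSRE. Theorem 1 gives one for future performance.

**Corollary 2.** *Let $D_t$ be the vector of the scores of $K$ methods minus their average, and suppose $\mathbb E\|D_t\|^2\le1$ for all $t$. Put $\varrho=\rho\{2(\|X_N\|^2+\epsilon^2)\}^{1/2}$, and retain the methods whose coordinate of $X_N$ is within $\varrho$ of the smallest. With probability at least $1-\beta$, every method that is best over $(N,N+M]$ is retained, and no retained method is beaten there by more than $2\varrho$ per observation.*

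*Proof.* Unless $N$ is bad, the difference of any two coordinates changes by at most $\varrho$ from $X_N$ to $X_N'$. $\square$

### 3.2 The Shortest Deadline

Our main result identifies the best exponent for small $\beta$.

**Theorem 2.** *For every $\delta>0$ there is a $\beta_0>0$ such that, for each $\beta\le\beta_0$ and all $\epsilon\le\epsilon_0(\beta,\delta)$,*

$$\epsilon^{-(2/\pi-\delta)/\beta}\le T^*(\epsilon,\beta)\le\epsilon^{-(2/\pi+\delta)/\beta}.$$

*Moreover, for each such $\beta$ and $\epsilon$ there is a stationary, geometrically mixing process satisfying (1) under which every scheme with deadline below the lower bound errs with probability greater than $\beta$.*

The constant comes from the following inequality, in which $\log_+=\max(\log,0)$. To interpret it, suppose the score differences equal $1$ up to time zero and $1-y(v)$ at time $v>0$. The left side of (3) measures the windows that start before time zero and have negative mean, a window of length $M$ receiving weight $1/M$. The integral on the right is the squared deviation spent on spoiling those windows.

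**Lemma 1.** *Let $y\ge0$ be square integrable on $(0,\infty)$, and put $Y(v)=\int_0^vy$. Then*

$$\int_0^\infty\log_+\frac{Y(v)}v\,dv\le\frac1\pi\int_0^\infty y(v)^2\,dv.\tag{3}$$

*There is a decreasing $y_*\ge0$ on $(0,1)$ whose integral $Y_*$ satisfies $v\le Y_*(v)\le1$ there, and*

$$\int_0^1y_*^2=\frac\pi2,\qquad\int_0^1\log\frac{Y_*(v)}v\,dv=\frac12 .$$

*Proof.* Decreasing rearrangement preserves $\int y^2$ and does not decrease $Y$, so assume $y$ is nonincreasing. Then $Y(v)/v$ decreases to zero, and $\{v:Y(v)>v\}$ is empty or an interval $(0,v_0)$ with $Y(v_0)=v_0$. Both sides of (3) scale alike under a change of time unit, so take $v_0=1$.

The left side is then $1-\int_0^1\log(1/Y)$. By the arithmetic-geometric mean inequality,

$$\int_0^1\Big\{\frac{y^2}\pi+\log\frac1Y\Big\}\ge\frac2{\sqrt\pi}\int_0^1y\sqrt{\log(1/Y)}=\frac2{\sqrt\pi}\int_0^1\sqrt{\log(1/u)}\,du=1 .$$

This proves (3).

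Let $Y_*$ be the inverse of $u\mapsto\int_0^u\{\pi\log(1/x)\}^{-1/2}dx$, which maps $[0,1]$ onto itself. Then $y_*^2/\pi=\log(1/Y_*)$, so $y_*$ decreases and $Y_*$ is concave. Equality holds in the last display, and each of its two terms integrates to $1/2$. $\square$

### 3.3 Fixed Splits, Three Methods and First Moments

The polynomial deadline is lost if any one of three features of the problem is changed.

**Theorem 3.** *There are absolute constants $c,\beta_1>0$ with the following property. If $\epsilon\le1/100$ and $\beta\le\beta_1$, then worst-case error probability at most $\beta$ requires $\log T\ge c/(\epsilon\beta)$ in each of these settings:*

*(a) two methods with scores in $[0,1]$, and a fixed split;*

*(b) three methods with scores in $[0,1]$, and any scheme;*

*(c) two methods with i.i.d. score differences satisfying $\mathbb E|D_t|\le1$, and any scheme.*

*Conversely, suppose all pairwise score differences among $K$ methods have absolute first moment at most one. Then a fixed split with $\log_2T=\lceil4K(K-1)/(\epsilon\beta)\rceil$ errs with probability at most $\beta$.*

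Part (b) explains why the tolerance in Corollary 2 involves the observed spread $\|X_N\|$.

## 4. Relationship to e-variables

### 4.1 Stakes as Stopping Probabilities

Fix $b\in(0,1)$. A *ticket* $(t,M,s)$, with $t+M\le T$, can be bought at time $t$ in any nonnegative quantity at unit price $1-b$. At time $t+M$ it is *lost* if $s\bar D_{t,M}<-\epsilon$, and otherwise it pays one. The net gain on a collection of tickets is thus $b$ times the quantity bought, minus the quantity lost.

A *strategy* receives a stream of nonnegative income and buys tickets using the data seen so far. Its cash must never be negative. Strategies can be added and multiplied by positive constants.

Suppose the only income is one unit at time zero. Then the cash is an e-process for the hypothesis that every possible selection has conditional error probability at least $b$. We do not test this hypothesis. We use the stakes as stopping probabilities: lay the purchases end to end on $[0,\infty)$ in time order, and let $(N,M,s)$ be the ticket that covers $U$.

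**Lemma 2.** *Suppose a strategy buys a total quantity of at least one on every data sequence, and let $A$ be its total income. The resulting scheme has deadline $T$ and errs with probability at most $b+\mathbb EA$.*

*Proof.* Fix the data. The conditional error probability is the length $L$ of the part of $[0,1]$ covered by lost tickets. Consider the time at which cumulative purchases reach one. By then at least $1-b$ has been spent. All payoffs received so far come from tickets bought earlier. These lie in $[0,1]$, so the payoffs total at most $1-L$. Cash is nonnegative, so $1-b\le A+1-L$. $\square$

### 4.2 Attaining the Optimal Exponent

Let $\eta\le1/10$ be the reciprocal of an integer. For $z_1,\dots,z_R\ge0$, write $z(t,v]=\sum_{t<i\le v}z_i$. Call $t\in\{0,\dots,R\}$ *calm* if $z(u,t]\le\eta(t-u)$ for all $0\le u<t$. Calmness is known at time $t$. Restricting attention to calm times extends Lemma 1 from one disturbance to an arbitrary sequence.

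**Lemma 3.** *At most $z(0,R]/\eta$ times are not calm, and*

$$\sum_{t\ \mathrm{calm}}\ \sum_{1/\eta\le M\le R-t}\frac{\mathbf 1\{z(t,t+M]>(1-\eta)M\}}M\le\frac{1/\pi+\eta}{(1-2\eta)^2}\sum_{i=1}^Rz_i^2 .$$

Now take $R$ consecutive blocks of equal length, with means $x_1,\dots,x_R$ and overall mean $\bar x$. We always have $\sum x_i^2\ge R\bar x^2$. If the block means are nearly equal, tickets on their common sign make a profit. If they are not, the inequality has slack. The next lemma balances these two gains.

**Lemma 4.** *For every $\theta\in(0,\pi)$ there are an integer $R\ge2$ and a $b_0>0$ such that the following holds for $b\le b_0$ and any block length. There is a strategy that receives $x_i^2$ at the end of block $i$ and, on every data sequence, finishes with cash at least $R^{1+\theta b}\bar x^2$.*

*Proof of the upper bound in Theorem 2.* Let $L=R^k$. We claim that on a block of length $L$ some strategy with income $D_t^2$ at each date $t$ finishes with at least $L^{1+\theta b}$ times the squared block mean. For $k=0$ it buys nothing. To pass from $k$ to $k+1$, run the level $k$ strategy on each of $R$ blocks. Give the proceeds as income to $L^{1+\theta b}$ times the strategy of Lemma 4. This proves the claim.

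Take $r$ consecutive blocks of length $L$, and an initial income $1/r$. On each block, run the claimed strategy scaled by $1/(r\epsilon^2L^{1+\theta b})$. Also buy quantity $1/r$ of the ticket with $s=+1$ on the whole block. Either that ticket pays $1/r$, or the block mean exceeds $\epsilon$ in absolute value and the scaled strategy pays at least $1/r$. The next whole-block ticket can therefore always be afforded, and the total quantity bought is at least one.

By Lemma 2 and (1), the resulting scheme has deadline $rL$ and error probability at most

$$b+\frac1r+\frac1{\epsilon^2L^{\theta b}} .$$

Fix $\gamma\in(0,1/3)$ and let $\beta\le b_0$. Take $b=(1-3\gamma)\beta$ and $r=\lceil1/(\gamma\beta)\rceil$. Let $L$ be the least power of $R$ with $L^{\theta b}\ge1/(\gamma\beta\epsilon^2)$. The error probability is at most $(1-\gamma)\beta$, and

$$T^*(\epsilon,\beta)\le rR\,(\gamma\beta\epsilon^2)^{-1/\{\theta(1-3\gamma)\beta\}} .$$

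Choose $\theta$ near $\pi$ and $\gamma$ near zero, and let $\epsilon\to0$. $\square$

### 4.3 Early Termination

The deadline is a worst-case figure. The error allowance $\gamma\beta$ left unused above is enough to secure early stopping when one method is consistently good.

**Proposition 1.** *For each $\alpha>0$ there is a strategy with total income $\alpha$ whose addition to any strategy in Lemma 2 has the following effect. Suppose that, for some sign $s$ and some $M=2^j$, each ticket $(iM,M,s)$ has conditional probability at most $b/6$ of being lost, given the data up to its purchase. Then for all integers $n\ge1$,*

$$\Pr(N\ge nM)\le2(j+1)(j+2)(1+b/\alpha)\,e^{-nb/6}.$$

*Proof.* Give each pair $(s,j)$, $j\ge0$, an account with initial cash $\alpha/\{2(j+1)(j+2)\}$. At each multiple of $M=2^j$ for which the ticket is available, the account buys a quantity equal to half its cash. Each round multiplies the cash by $1+b/2$, or by $(1+b)/2$ if the ticket is lost.

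For the account in the statement, the reciprocal of this factor has conditional mean at most $1-b/3+b/6$. If that account holds $\alpha+b$ or more after $n$ rounds, it has bought a quantity of at least one, so $N<nM$. Markov's inequality for the reciprocal of its cash gives the result when $nM\le T$. For $nM>T$ the probability is zero. $\square$

For example, suppose $\mathbb E(e^{\omega D_t}\mid D_1,\dots,D_{t-1})\le1$ for all $t$ and some unknown $\omega>0$. This is the kind of dominance condition underlying SSRE. A ticket selecting Q is then lost with conditional probability at most $e^{-\omega\epsilon M}$. Let $M=2^j$, with $j\ge0$, be the least power of two exceeding $\log(6/b)/(\omega\epsilon)$, and take $\alpha=\gamma\beta$. For fixed $\gamma$, Proposition 1 gives $\mathbb EN=O\{\beta^{-1}M\log(j+2)\}$. The scheme does not need to know $\omega$, and it keeps the error bound and deadline of Theorem 2 when no such $\omega$ exists.

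## 5. Conclusion

Under a second moment bound alone, a randomised sequential scheme can choose between two forecasting methods with a guaranteed error probability over a future period that it announces. The required deadline is polynomial in $1/\epsilon$, with an exponent asymptotic to $2/(\pi\beta)$ as $\beta\to0$. Assuming stationarity does not improve that asymptotic exponent, and no fixed split attains any finite exponent when $\beta$ is small.

We have not determined the exponent at a fixed $\beta$, and the constants in the scheme of Section 4.2 are large. The lower bound shows that long worst-case deadlines are unavoidable at small error probabilities, so practical use would rely on early termination as in Proposition 1.

## Appendix: Proofs

**Proof of Lemma 3.** The first claim is the usual covering argument for the maximal inequality. Take the largest time $t$ that is not calm, and a $u<t$ with $z(u,t]>\eta(t-u)$. Repeat among the times not exceeding $u$. The resulting intervals $(u,t]$ are disjoint, cover all times that are not calm, and have total length at most $z(0,R]/\eta$.

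For the second claim, group the terms by the endpoint $v=t+M$. Let $t_1$ be the last calm time strictly before $v$, which exists because $0$ is calm. Put

$$m=v-t_1,\qquad y_i=\frac{z_{t_1+i}}{1-2\eta},\qquad Y_m=y_1+\dots+y_m .$$

Every calm $t<v$ has $t\le t_1$, so $M\ge m$. Calmness of $t_1$ gives $z(t,v]\le\eta M+(1-2\eta)Y_m$. A nonzero term therefore has $\max(m,1/\eta)\le M<Y_m$. The terms with endpoint $v$ sum to at most

$$\eta\,\mathbf 1\{Y_m>m\}+\log_+(Y_m/m).\tag{4}$$

The endpoints sharing a given $t_1$ form an interval, and these intervals partition $\{1,\dots,R\}$. Within one of them, rearrange the $y_i$ in decreasing order. This can only increase (4).

By the Cauchy–Schwarz inequality, $Y_m>m$ implies $m<\sum y_i^2$. So the first terms of (4) sum to at most $\eta\sum y_i^2$. Next regard $y$ as a step function. Since $Y(u)/u$ is nonincreasing,

$$\log_+(Y_m/m)\le\int_{m-1}^m\log_+\{Y(u)/u\}\,du .$$

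By Lemma 1 the second terms sum to at most $\pi^{-1}\sum y_i^2$. Summing over the intervals completes the proof. $\square$

**Proof of Lemma 4.** With $\eta$ as in Lemma 3, put

$$\kappa=\frac{(1-2\eta)^2}{(1+\eta)(1/\pi+\eta)}<\pi,\qquad\kappa'=\frac{(1-3\eta)\kappa}{(1+\eta)^2}.$$

Choose $\eta$ so that $\kappa'>\theta$. For an integer $H$, set $R=\eta^{-7}H$ and $h=\sum_{M=1/\eta}^H1/M$. Choose $H$ so large that $\kappa'h>\theta\log R$. Time is counted in blocks.

*The strategy.* Let $a$ be the mean of $x_1,\dots,x_{\eta R}$, and put $\Theta=\eta^4Ra^2/2$. If $a=0$, buy nothing. Otherwise define calm times using

$$z_i=(|x_i/a-1|-\eta)_+ .$$

At each calm $t\in[\eta R,R-H]$, and for each $M\in[1/\eta,H]$, buy quantity $\kappa a^2/M$ of the ticket $(t,M,\operatorname{sign}a)$. Stop buying once the quantity already lost reaches $\Theta$.

The quantity outstanding never exceeds $\kappa a^2H\le\eta\Theta/2$. At every purchase, the quantities lost and outstanding thus total at most $(1+\eta/2)\Theta$. The income received by time $\eta R$ is at least $\eta Ra^2\ge2\Theta$, so cash stays nonnegative. The total quantity eventually lost is also at most $(1+\eta/2)\Theta$.

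Put $V=\sum_{i=1}^R(x_i-\bar x)^2$. The total income is $R\bar x^2+V$, and

$$\eta R(a-\bar x)^2\le V.\tag{5}$$

*Case 1: $V\ge(1+\eta)\Theta$.* This includes $a=0$. The final cash is at least $R\bar x^2+\eta V/4$. By (5),

$$R\bar x^2\le2Ra^2+2R(a-\bar x)^2\le5V/\eta^4 .$$

So the final cash is at least $(1+\eta^5/20)R\bar x^2$.

*Case 2: $V<(1+\eta)\Theta$.* Now $V\le\eta^4Ra^2$, and (5) gives $|a-\bar x|\le\eta|a|$. Hence $|a|z_i\le|x_i-\bar x|$, so that $a^2\sum z_i^2\le V$.

A lost ticket $(t,M,\operatorname{sign}a)$ has $\sum_{t<i\le t+M}x_i/a<0$, and therefore $z(t,t+M]>(1-\eta)M$. By Lemma 3, the quantity lost is at most $V/(1+\eta)<\Theta$. Purchases are consequently never halted.

Also $\sum z_i\le(R\sum z_i^2)^{1/2}\le\eta^2R$, so at most $\eta R$ times are not calm. Purchases occur at no fewer than $(1-3\eta)R$ times. Since $a^2\ge\bar x^2/(1+\eta)^2$, the final cash is at least

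$$R\bar x^2+b\kappa h(1-3\eta)Ra^2\ge(1+b\kappa'h)R\bar x^2 .$$

Finally, $R^{\theta b}=1+b\theta\log R+O(b^2)$. For small $b$ this is less than both $1+\eta^5/20$ and $1+b\kappa'h$. $\square$

**Proof of the lower bound in Theorem 2.** We construct a process for which every selection, in every state, has conditional error probability at least about $b$. The parameters are chosen in the order $\eta,W,\tau,r,b$. Constants $c,C$ may depend on parameters already fixed, but never on $b$, $T$, $M$ or the state.

Let $\eta\le1/20$ be the reciprocal of an integer. Let $y_1\ge\dots\ge y_{1/\eta}$ be the means of the function $y_*$ of Lemma 1 over consecutive intervals of length $\eta$. Jensen's inequality gives $\eta\sum y_k^2\le\pi/2$. Put $\Lambda=2y_1+4$, and choose $W\ge(\Lambda^2+2)^4$ with $\eta^{-1}\log W$ an integer.

*Step 1: one layer.* Define a finite continuous-time Markov chain whose states carry labels $(\xi,\zeta)$. The *rest* state has label $(1,0)$, and all other states are *active*. The transitions are as follows.

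- For each $\ell\in\{e^{-k\eta}:0\le k<\eta^{-1}\log W\}$, the chain leaves rest at rate $2b\eta/\ell$ to begin a *reversal of scale $\ell$*. It passes in turn through states labelled $(1-y_1,0),\dots,(1-y_{1/\eta},0)$, advancing at rate $1/(\eta\ell)$, and then returns to rest.
- For each sign, it leaves rest at rate $20e^{2W}b$ for a *pulse* state labelled $(1,\pm1)$. It returns to rest at rate one.
- There are four *wild* states, labelled $(\pm1,\pm1)$. Each returns to rest at rate one. Every active state also jumps to each wild state other than itself at rate $\tau$.

In equilibrium, the probability of a reversal or pulse state is at most the starting rate of its excursion times its mean holding time. The wild states together have $4\tau$ times the probability of the other active states. We can therefore choose $\tau\in(0,\eta]$ so that, for all $b$,

$$\mathbb E(1-\xi)^2\le\pi b\log W+\eta b .$$

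Symmetry gives $\mathbb E\zeta=0$. Also $m:=\mathbb E\xi$ satisfies $1-Cb\le m\le1$. Attach to each state the matrix

$$\mathbf A=\begin{pmatrix}\xi/m&\zeta\\0&1\end{pmatrix}.$$

For small $b$, with $\|\cdot\|$ the operator norm,

$$\mathbb E\mathbf A=I,\qquad\|\mathbf A\|\le\Lambda,\qquad\mathbb E(\xi/m)^2\le W^{(\pi+2\eta)b}.\tag{6}$$

From any state, the chain is at rest one time unit later with probability at least $c>0$. By Doeblin's argument, its total variation distance from equilibrium at time $u$ is at most $Ce^{-cu}$.

*Step 2: the process.* Let $J=\lfloor\log_WT\rfloor+2r$. Take independent stationary copies of the chain, called layers $0,\dots,J$, where layer $j$ has time unit $W^{j-r}$. Put

$$Z(u)=(1,0)\,\mathbf A_0(u)\cdots\mathbf A_J(u)\,(0,1)^\top=\sum_{j=0}^J\zeta_j(u)\prod_{k<j}\frac{\xi_k(u)}m,\qquad D_t=\frac\epsilon\eta\int_{t-1}^tZ(u)\,du .$$

The sequence $D_t$ is stationary. It is geometrically mixing because it is driven by a finite irreducible chain. Minkowski's inequality and (6) give

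$$\mathbb ED_t^2\le(\epsilon/\eta)^2(J+1)^2(W^{2r}T)^{(\pi+2\eta)b}.\tag{7}$$

Condition on $U$ and on the paths of all layers up to time $N$. Then $M$ and $s$ are fixed, and the layers continue independently from their current states. Rescale the window to $[0,1]$, and write bars for integrals over it. The scheme errs if $s\bar Z<-\eta$.

Let $W^i\le M<W^{i+1}$. Call layer $j$ *fast* if $j<i$, *middle* if $i\le j\le i+2r$, and *slow* otherwise. Put

$$\mathbf F=\mathbf A_0\cdots\mathbf A_{i-1},\qquad\mathbf g=\mathbf A_i\cdots\mathbf A_J(0,1)^\top=(G,1)^\top .$$

Empty products equal $I$. Then $\bar Z-\bar G=\int_0^1(1,0)(\mathbf F-I)\mathbf g$.

*Step 3: the fast layers average out.* For $u,v\in(0,1)$, let $w=\min(u,v,|u-v|)$. In window time, layer $i-k$ runs at speed at least $W^{r+k}$. By Step 1, whatever its initial state, each of

$$\mathbb E\mathbf A_{i-k}(u),\qquad\mathbb E\mathbf A_{i-k}(v),\qquad\mathbb E\{\mathbf A_{i-k}(u)\otimes\mathbf A_{i-k}(v)\}$$

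differs from the identity by at most $\delta_k=\min\{\Lambda^2+1,\,C\exp(-cwW^{r+k})\}$. Independence of the layers gives

$$k(u,v):=\big\|\mathbb E[\{\mathbf F(u)-I\}\otimes\{\mathbf F(v)-I\}]\big\|\le3\Big\{\prod_{l\ge1}(1+\delta_l)-1\Big\}.$$

The right side tends to zero as $r\to\infty$, for each $w>0$. At most $\log_W(1/w)$ indices $l$ have $wW^l<1$, and the remaining factors have a bounded product. The right side is therefore at most

$$C(\Lambda^2+2)^{\log_W(1/w)}\le Cw^{-1/4},$$

uniformly in $r$. This bound is square integrable on $[0,1]^2$. By dominated convergence, $\|k\|_{L^2}\to0$ as $r\to\infty$, uniformly in $b$, $M$ and the state. Moreover, the Cauchy–Schwarz inequality gives

$$\mathbb E\{(\bar Z-\bar G)^2\mid\mathbf g\}\le\|k\|_{L^2}\|\mathbf g\|_{L^2}^2.\tag{8}$$

Choose $r$ so large that $9\Lambda^2\|k\|_{L^2}\le\eta^3$, that $W^{r-1}\ge1/\eta$, and that no slow layer moves during the window with probability at least $1-\eta$. The last requirement can be met because the slow layers have total jump rate at most $CW^{-r}$.

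*Step 4: the middle layers cause errors.* Let $(x,1)^\top$ be the product of the slow matrices and $(0,1)^\top$ at the start of the window. Put $a=|x|+1$, and suppose no slow layer moves. Call the middle paths *adverse* if

$$s\bar G\le-2\eta a\qquad\text{and}\qquad\|\mathbf g\|_{L^2}\le3\Lambda a .$$

Given adverse paths, (8) and Chebyshev's inequality show that $|\bar Z-\bar G|<\eta a$ with probability at least $1-\eta$. In that event the scheme errs.

Take $b$ so small that $\mu=m^{-(2r+1)}\le1.1$. We always have $|\mathbf g|\le\Lambda^{2r+1}a$. When at most one middle layer is active, $|\mathbf g|\le2\Lambda a$. By the symmetry $(x,\zeta,s)\mapsto(-x,-\zeta,-s)$, assume $s=+1$. There are three cases.

(i) *Some middle layer is active.* Choose the wild state with $\xi x+\zeta=-a$. Consider the event that, before time $u_0$, this layer reaches that state and all other middle layers reach rest, and that none of them moves afterwards. On this event $G\le-a$ after $u_0$, so the paths are adverse if the constant $u_0$ is small enough. The event needs no departure from rest. Its probability is therefore at least a positive constant, which exceeds $b$ for small $b$.

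(ii) *All middle layers are at rest and $x\le1/2$.* Layer $i+r$ has speed between $1$ and $W$. Suppose it begins a negative pulse before time $1/10$ and stays in it to the end, while no other middle layer moves. This has probability at least $2be^{-Cb}$. Then $\bar G\le\mu x-0.9\le-a/5$, so the paths are adverse.

(iii) *All middle layers are at rest and $x>1/2$.* For an uninterrupted reversal of scale one, let $\Sigma$ be its duration. Let $Y(v)$ be the integral of $1-\xi$ over its first $\min(v,\Sigma)$ time units.

Suppose the only middle excursion is an uninterrupted reversal that starts at $u$ and has scale $\ell$ in window time. Then

$$\bar G=\mu x\{1-\ell Y((1-u)/\ell)\}.$$

Since $a\le3x$, the paths are adverse if $\ell Y((1-u)/\ell)>1+6\eta$.

The middle scales form a geometric progression with ratio $e^\eta$ that spans $[1,1/\eta]$. Scale $\ell$ starts at rate $2b\eta/\ell$. Given its holding times, a reversal avoids the wild states with probability at least $e^{-4\eta\Sigma}$. Sum over $\ell$, integrate over $u$, and substitute $v=(1-u)/\ell$. The probability of adverse paths is then at least

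$$2be^{-Cb}\,\mathbb E\Big[e^{-4\eta\Sigma}\int_0^\infty\eta\,\#\Big\{\ell:\frac{1+6\eta}{Y(v)}<\ell<\frac1v\Big\}\,dv\Big]\ge2be^{-Cb}\Psi_\eta,$$

where

$$\Psi_\eta=\mathbb E\Big[e^{-4\eta\Sigma}\int_\eta^1\Big(\log\frac{\min\{Y(v),1\}}{(1+6\eta)v}-\eta\Big)_+dv\Big].$$

The $j$th stage of a unit reversal ends at a time with mean $j\eta$ and variance at most $\eta$. The value of $Y$ at that time has mean $Y_*(j\eta)$ and variance at most $\pi\eta/2$. Since $Y$ is monotone and $Y_*$ is continuous, $Y(v)\to Y_*(v)$ in probability for each $v\in(0,1)$ as $\eta\to0$. Also $\Sigma\to1$ in probability. Fatou's lemma and Lemma 1 give $\liminf_{\eta\to0}\Psi_\eta\ge1/2$.

*Step 5: conclusion.* Put $\kappa_\eta=(1-\eta)^3\min(1,2\Psi_\eta)$, so that $\kappa_\eta\to1$ as $\eta\to0$. For all $b$ below a threshold depending only on $\eta$, Steps 3 and 4 show that every scheme with deadline $T$ errs with probability at least $\kappa_\eta b$.

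Given $\delta$, choose $\eta$ so that

$$\frac{2\kappa_\eta}{(1+\eta)(\pi+3\eta)}>\max\Big(\frac2\pi-\delta,\,0\Big).$$

For small $\beta$, take $b=(1+\eta)\beta/\kappa_\eta$ and $T=\lfloor\epsilon^{-2/\{(\pi+3\eta)b\}}\rfloor$. By (7), condition (1) holds for all small $\epsilon$. Every scheme with deadline at most $T$ errs with probability greater than $\beta$, and $T\ge\epsilon^{-(2/\pi-\delta)/\beta}$ for small $\epsilon$. $\square$

**Proof of Theorem 3.** Put $J=1+\lfloor\log_2T\rfloor$. In each setting we show that the worst-case error probability is at least $c\min\{1,1/(\epsilon J)\}$, where $c>0$ is absolute. The stated lower bounds follow.

*Part (b).* Let $p=\min\{\epsilon,1/(200J)\}$ and $\ell_j=\epsilon2^j$ for $0\le j<J$. Take independent stationary chains $\xi_j$ on $\mathbb Z_3=\{0,\pm1\}$. From $0$, chain $j$ jumps to each other state at rate $p/\ell_j$. From $\pm1$, it jumps to each other state at rate $1/\ell_j$. Let $Z=\sum_j\xi_j$ modulo three, and give method $k\in\mathbb Z_3$ the score $\int_{t-1}^t\mathbf 1\{Z(u)=k\}du$.

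Condition on $U$ and the paths up to $N$, and shift the window to $[0,M]$. Let $j$ be the largest index such that either $\ell_j\le\epsilon M$, or $\xi_j(0)\ne0$ and $\ell_j\le M/100$. Then $\ell=\ell_j$ satisfies $\epsilon M/2<\ell\le M/100$.

Among the chains above $j$, those away from zero have total jump rate at most $400/M$. Those at zero have total rate at most $2p/\ell\le4/M$. So with probability at least $e^{-404}$ none of them moves. Relabel the methods cyclically so that these chains sum to zero. By symmetry, assume the selected method is $0$ or $1$.

Consider the event that $\xi_j$ equals $1$ on an interval $I\subset[0,M]$ of length between $20\ell$ and $21\ell$, equals $-1$ for time at most $\ell$, and otherwise equals $0$. If $\xi_j(0)\ne0$, this has probability at least $c$. If $\xi_j(0)=0$, then $\ell\le\epsilon M$. Requiring a first jump to $1$ before $M/2$ then gives probability at least $cpM/\ell$. In both cases the probability is at least $cp/\epsilon$. Fix such a path.

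Let $F=\sum_{i<j}\xi_i$, and let $\sigma$ be the first time by which each of these lower chains has visited zero. Then $\mathbb E\sigma\le\sum_{i<j}\ell_i\le\ell$. Let $\mathcal B=\{u\in[\sigma,M]:F(u)\ne0\}$. A chain started at zero is nonzero at any given later time with probability at most $2p$. Hence $\Pr(u\in\mathcal B)\le2pJ\le1/100$ for every $u$.

Suppose method $0$ is selected. By Markov's inequality, with probability at least $0.7$ we have $\sigma\le5\ell$ and $|\mathcal B|\le M/10$. Its total score then exceeds that of method $1$ by at least

$$M-2(22\ell+5\ell+M/10)\ge5\ell .$$

Suppose method $1$ is selected. Its total score exceeds that of method $-1$ by at least

$$|I|-2|\mathcal B\cap I|-2\sigma-\ell+\Xi,\qquad\Xi=\int_{\{u\in[\sigma,M]:\,\xi_j(u)=0\}}(\mathbf 1\{F=1\}-\mathbf 1\{F=-1\})\,du .$$

Negating each lower chain after its first visit to zero preserves the law of the paths. It also preserves $\sigma$ and $\mathcal B$, and it changes the sign of $\Xi$. So with probability at least $0.35$ we have $\sigma\le5\ell$, $|\mathcal B\cap I|\le|I|/10$ and $\Xi\ge0$. The excess is again at least $5\ell$.

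Since $5\ell>2\epsilon M$, the selected method is beaten by more than $2\epsilon$ per observation with probability at least $cp/\epsilon$. This proves (b).

*Part (a).* Apply a fixed split to each of the three pairs of methods in part (b), using the same $U$. The three runs use the same window. In the resulting tournament, some method reaches each of the others in at most two steps; select it. If no run errs, this method is beaten by at most $2\epsilon$ per observation. By the last paragraph of part (b), one of the three runs errs with probability at least $cp/(3\epsilon)$.

*Part (c).* Let $p=\min\{1/2,1/(2\epsilon J)\}$. Let $D_t$ take each of the values $\pm\epsilon2^j$ with probability $p2^{-j}$, for $1\le j\le J$, and equal zero otherwise. Then $\mathbb E|D_t|\le1$, and $\Pr(|D_t|>\epsilon M)\ge p/M$ for every $M\le T$.

Independent symmetric variables satisfy $\Pr(|\sum D_t|>x)\ge\frac12\Pr(\max|D_t|>x)$ (Feller, 1971, Section V.5). Either sign therefore errs with conditional probability at least $(1-e^{-p})/4\ge p/8$.

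*The converse.* Let $T=2^n$. Choose $j$ uniformly from $\{1,\dots,n\}$, and then a dyadic interval of length $2^j$ uniformly. Select the best method on its left half for use on its right half.

An error requires an ordered pair of methods whose score difference $D$ has mean $X\le0$ on the left half and $X'>\epsilon$ on the right half. For $\phi(x)=(x-\epsilon/2)_+$, the Jensen gap

$$\tfrac12\{\phi(X)+\phi(X')\}-\phi\{(X+X')/2\}$$

is then at least $\epsilon/4$. It is nonnegative in all cases. The average gaps at the $n$ levels telescope to at most $T^{-1}\sum_t\phi(D_t)$, which has expectation at most one. Each ordered pair thus contributes error probability at most $4/(\epsilon n)$, and there are $K(K-1)$ such pairs. $\square$
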